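\documentclass[a4paper,11pt]{article}
\usepackage{amsmath, amsthm, amssymb}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\Z{{\mathbb Z}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\T{{\mathcal T}}
\def\U{{\mathcal U}}
\def\Y{{\mathcal Y}}
\def\K{{\mathcal K}}
\def\one{{\mathbf 1}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\title{A triple logarithm in the Johnson-Lindenstrauss lemma for circulant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vyb\'\i ral embedded $n$ points of $\C^d$ into dimension $k=O(\varepsilon^{-2}\log^2n)$ using
random signs and any $k$ rows of a Gaussian circulant matrix. We ask how small $k$ can be if the
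rows, the generator of the circulant matrix and the signs may all be chosen freely, even with
knowledge of the points. For $\log^2d\le\log n\le\exp(\sqrt{\log d})$ and
$1/\log n\le\varepsilon<1/2$, the answer is
$$
k\asymp\varepsilon^{-2}\log n+\varepsilon^{-1}\log n\,\log\log\log n
$$
among generators whose kurtosis is at most a large absolute constant. Unrestricted generators
gain at most a factor of order $\log\log\log\log n$. Hence, in this range and for fixed
$\varepsilon$, no construction of this form reaches the optimal order $\log n$. The lower bound
uses weak hypergraph regularity and Riesz products. The upper bound uses a $B_h$-set of rows and
a generator with dependent entries.
\end{abstract}

{\bf AMS Classification: }{46B85, 60B20, 68Q17}

{\bf Keywords and phrases: }{Johnson-Lindenstrauss lemma, circulant matrix, weak regularity,
Riesz product, $B_h$-set}

\section{Introduction}

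Call a $k\times d$ matrix $A$ an \emph{$\varepsilon$-embedding} of a set $X\subset\C^d$ if
$$
(1-\varepsilon)\|x\|_2^2\le\|Ax\|_2^2\le(1+\varepsilon)\|x\|_2^2,\qquad x\in X.
$$
By the lemma of Johnson and Lindenstrauss \cite{JL}, every set of $n$ points has an
$\varepsilon$-embedding with $k=O(\varepsilon^{-2}\log n)$ rows.

Hinrichs and Vyb\'\i ral \cite{HV} took for $A$ a partial random circulant matrix times a
diagonal matrix of random signs. Such a product can be applied with the Fast Fourier Transform.
They needed $O(\varepsilon^{-2}\log^3n)$ rows. Vyb\'\i ral \cite{V} lowered this to
$O(\varepsilon^{-2}\log^2n)$ for Gaussian generators and $n\ge d$. He asked whether the optimal
order can be reached, and he noted that his proof works for every choice of $k$ rows of the
circulant matrix.

Later, Krahmer, Mendelson and Rauhut \cite{KMR}, using \cite{KW}, obtained the bound
$O(\varepsilon^{-2}\log n\,(\log\log n)^2\log^2d)$. Zhang and Cheng \cite{ZC} state a bound
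which amounts to $O(\varepsilon^{-2}\log n\log d)$. The closest lower bound is due to Freksen
and Larsen \cite{FL}, for consecutive rows and independent Bernoulli entries. They showed that
failure probability $1/n$ for each single vector requires
$k\ge c\varepsilon^{-2}\log^2n$, and that embedding all sets of $n$ points requires
$k\ge c\min(\varepsilon^{-2}\log^2n,d/n)$. For lower bounds on randomly subsampled Hadamard
matrices, see \cite{BKW} and the references there.

These lower bounds concern specific random models. They leave open whether a better set of rows,
a generator with dependent entries, or a choice adapted to the points removes the loss. We show
that such choices can reduce the loss to a triple logarithm, and that they cannot remove it.

We use the following notation.
\begin{itemize}
\item Coordinates are indexed by $\Z_d=\Z/d\Z$, and $[m]=\{1,\dots,m\}$.
\item For $a\in\C^d$ and $\Omega\subset\Z_d$, let $M_{a,\Omega}=(a(z+\omega))_{\omega\in\Omega,z\in\Z_d}$.
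This is a general submatrix of $k=|\Omega|$ rows of a circulant matrix.
\item $D_\varkappa$ is the diagonal matrix with diagonal $\varkappa$.
\item $K(a)=d^{1/4}\|a\|_4/\|a\|_2\ge1$. We call $K(a)^4$ the kurtosis of $a$. Vectors of signs
or phases have $K(a)=1$.
\item $c$ and $C$ denote positive absolute constants, which may change from line to line.
\end{itemize}

\begin{thm}\label{thm1}
There are absolute constants $c,Q_0>0$ with the following property. Let
$d^4\le n\le\exp(d^{1/25})$, let $\Gamma\subset\Z_d$ with $|\Gamma|\ge3$, and suppose that
$$
Q:=\frac{\log n}{\log|\Gamma|}\ge Q_0.
$$
Put $\Lambda=\log\log Q$. Then there is a set $X\subset\C^d$ of at most $n$ unit vectors such
that the following holds for all $\varepsilon\in[1/\log n,1/2)$, all $\Omega\subset\Gamma$, all
$a\in\C^d$ and all complex diagonal matrices $D,D'$. If $D'M_{a,\Omega}D$ is an
$\varepsilon$-embedding of $X$, then
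\begin{equation}\label{eq:low1}
|\Omega|\ge c\,\varepsilon^{-1}\log n\cdot\frac{\sqrt\Lambda}{\log\Lambda}.
\end{equation}
If, in addition, all diagonal entries of $D$ and $D'$ have modulus one, then
\begin{equation}\label{eq:low2}
|\Omega|\ge c\,\varepsilon^{-1}\log n\cdot\frac{\Lambda}{\log\min(\Lambda,2K(a))}.
\end{equation}
\end{thm}

The choice $\Gamma=\Z_d$ gives one set $X$ which works against all row sets. Then $\Lambda$
tends to infinity with $\log n/\log d$, and $\Lambda\asymp\log\log\log n$ once
$\log n\ge\log^2d$. If a row set with $3\le|\Omega|\le\log^3n$ is fixed in advance, we may take
$\Gamma=\Omega$ and get $\Lambda\asymp\log\log\log n$ already for $n=d^4$. The theorem is
deterministic, so it covers every joint distribution of the generator, the rows and the diagonals.

Our second result is a matching example.

\begin{thm}\label{thm2}
There are absolute constants $C,K_0$ with the following property. Let $n\ge100$,
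$\varepsilon\in(0,\frac12)$,
$$
k\ge C\bigl(\varepsilon^{-2}\log n+\varepsilon^{-1}\log n\,\log\log\log n\bigr)
\quad\text{and}\quad d\ge k^{8\log\log k}.
$$
There are a set $\Omega\subset\Z_d$ of size $k$ and a random vector $a\in\R^d$, depending only on
$k$ and $d$, such that the following holds. If $\varkappa$ is uniform on $\{-1,1\}^d$ and
independent of $a$, and $X\subset\C^d$ has at most $n$ points, then with probability at least
$2/3$ the matrix $k^{-1/2}M_{a,\Omega}D_\varkappa$ is an $\varepsilon$-embedding of $X$ and
$K(a)\le K_0$.
\end{thm}

In this range, fast embeddings of optimal dimension are known if one allows other matrices
\cite{AL}. The role of Theorem \ref{thm2} is to locate the limit of the construction of
\cite{HV,V}.

\begin{cor}\label{cor1}
Let $d$ be large, $\log^2d\le\log n\le\exp(\sqrt{\log d})$ and $1/\log n\le\varepsilon<1/2$.
Let $k^*$ be the least number such that every set of at most $n$ points of $\C^d$ has an
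$\varepsilon$-embedding $M_{a,\Omega}D_\varkappa$ with $|\Omega|\le k^*$,
$\varkappa\in\{-1,1\}^d$ and $K(a)\le K_0$. Then
$$
k^*\asymp\varepsilon^{-2}\log n+\varepsilon^{-1}\log n\,\log\log\log n.
$$
Without the condition on $K(a)$, the upper bound persists, and the lower bound holds with the
second term divided by $\log\log\log\log n$.
\end{cor}

The upper bound is Theorem \ref{thm2}, whose condition on $d$ holds because $k\le C\log^3n$.
The second term of the lower bound is \eqref{eq:low2} with $\Gamma=\Z_d$. The first term is due
to Larsen and Nelson \cite{LN}: if $\log^{0.5001}m/\sqrt{\min(m,d)}<\varepsilon<1$, there are $m$
points in $\R^d$ whose squared distances cannot be preserved up to $1\pm\varepsilon$ in dimension
below $c\varepsilon^{-2}\log(\varepsilon^2m)$. We take $m=\lfloor\sqrt n\rfloor$ and the
differences of these points.

\section{Techniques used}

We write $\|\cdot\|_{L_q}$ for the $L_q$-norm of a random variable. Finite sets carry the uniform
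probability measure. The truncation of a real number $t$ is $[t]_M=\max(-M,\min(M,t))$.

\subsection{Weak regularity}

Let $\mathcal V$ be a finite set. A \emph{cylinder intersection} in $\mathcal V^r$ is a set
$E=E_1\cap\dots\cap E_r$, where membership in $E_\alpha$ does not depend on the coordinate
$\alpha$. For $\xi:\mathcal V^r\to\R$, let $\|\xi\|_\square$ be the maximum of $|\E\xi\one_E|$
over all such $E$. If $f_\alpha:\mathcal V^r\to\R$ does not depend on the coordinate $\alpha$, then
\begin{equation}\label{eq:cut}
|\E\,\xi f_1\cdots f_r|\le2^r\|\xi\|_\square\prod_{\alpha=1}^r\|f_\alpha\|_\infty.
\end{equation}
To see this, write the positive and negative parts of each $f_\alpha$ as integrals of indicators.

\begin{dfn}
Let $1/\delta$ be a natural number. A function $\psi:\mathcal V^r\to[-1,1]$ is
\emph{$\delta$-simple} if it arises from $0$ by at most $\delta^{-2}$ steps of the form
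$\psi\mapsto[\psi\pm\delta\one_E]_1$, with $E$ a cylinder intersection. A \emph{$\delta$-simple
sign} is a function equal to $1$ on $\{\psi>\theta\}$ and to $-1$ elsewhere, where $\psi$ is
$\delta$-simple and $\theta\in[-1,1]$.
\end{dfn}

Averaging these signs over $\theta\in[-1,1]$ gives back $\psi$. Both notions are preserved by
composition with a map $[N]^r\to\mathcal V^r$ acting separately on each coordinate. Simple
functions take values in $\delta\Z$, so the number of $\delta$-simple signs on $[N]^r$ is at most
\begin{equation}\label{eq:count}
(2/\delta+2)\,2^{\delta^{-2}(rN^{r-1}+1)}.
\end{equation}
The next statement is the weak regularity lemma of Frieze and Kannan \cite{FK}, with truncation
in the spirit of \cite{TTV}.

\begin{lem}\label{lem:reg}
For every $f:\mathcal V^r\to[-1,1]$ there is a $\delta$-simple $\psi$ with
$\|f-\psi\|_\square\le\delta$ and $\E(f-\psi)^2\le\E f^2$.
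\end{lem}
\begin{proof}
Start with $\psi=0$. If $\pm\E(f-\psi)\one_E>\delta$, then adding $\pm\delta\one_E$ to $\psi$
lowers $\E(f-\psi)^2$ by at least $\delta^2$, and truncation does not raise it. This can happen
at most $\delta^{-2}$ times.
\end{proof}

\subsection{Concentration of measure}

If $g$ is a standard Gaussian vector and $F$ is $\lambda$-Lipschitz, then
\begin{equation}\label{eq:gauss}
\P(F(g)-\E F(g)>t)\le\exp(-t^2/2\lambda^2),\qquad t>0,
\end{equation}
see \cite{L}. For $q\ge1$, put
$$
\Y_q=\{y\in\R^d:\|y\|_2\le1,\ \|y\|_1\le\sqrt q\}.
$$
We need a form of an inequality of Dilworth and Montgomery-Smith \cite{DM}.

\begin{lem}\label{lem:rad}
Let $\tn{\cdot}$ be a seminorm on $\R^d$, let $\|x\|_2\le1$, and let $\varkappa$ be uniform on
$\{-1,1\}^d$. Then, for $q\ge1$,
$$
\bigl(\E\tn{D_\varkappa x}^q\bigr)^{1/q}\le2\E\tn{D_\varkappa x}+C\sup_{y\in\Y_q}\tn y.
$$
\end{lem}
\begin{proof}
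The convex set $\{v\in[-1,1]^d:\tn{D_vx}\le2\E\tn{D_\varkappa x}\}$ contains $\varkappa$ with
probability at least $1/2$. Let $v$ be its nearest point to $\varkappa$ and
$\rho=\|\varkappa-v\|_2$. Talagrand's inequality \cite{Ta} gives $\E\exp(\rho^2/8)\le2$, hence
$\|\rho\|_{L_q}\le C\sqrt q$. The vector $D_{\varkappa-v}x$ has $\ell_2$-norm at most $2$ and
$\ell_1$-norm at most $\rho$. So it lies in $(2+\rho/\sqrt q)\Y_q$.
\end{proof}

\subsection{$B_h$-sets and convolution}

A set $\Omega$ is a \emph{$B_h$-set} if distinct multisets of $h$ of its elements have distinct
sums. It is then a $B_j$-set for all $j\le h$. For $h<k$, the greedy algorithm finds a $B_h$-set
of size $k$ in $[k^{2h}]$, because at most $hk^{2h-1}$ values are excluded in each step.

Let $\Omega\subset\Z_d$ be a $B_h$-set with $h\ge4$. We regard $\R^\Omega$ as a subspace of
$\R^d$. Let $*$ denote cyclic convolution and let $\hat u(\zeta)=\sum_zu(z)e^{-2\pi iz\zeta/d}$,
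so that $\|u*y\|_2=\|\hat u\hat y\|_{L_2}$. A sum of $j\le h$ elements of $\Omega$ has at most
$j!$ ordered representations. As in \cite{R}, the Cauchy-Schwarz inequality then gives
\begin{equation}\label{eq:rudin}
\E|\hat u|^{2j}\le j!\,\|u\|_2^{2j},\qquad u\in\R^\Omega,\quad j\le h.
\end{equation}
We split $u=u^\flat+u^\sharp$, where $u^\sharp\in\R^d$ has the Fourier transform
$\hat u\one_{\{|\hat u|^2>4h\}}$.

\begin{lem}\label{lem:conv}
Let $u\in\R^\Omega$, $\|u\|_2\le1$ and $y\in\Y_q$. Then
\begin{gather}
\|u^\flat*y\|_2\le2\sqrt h,\qquad\|u^\sharp\|_2\le2^{1-h},\qquad
\|u^\sharp*y\|_2\le2q^{1/8},\label{eq:sharp}\\
\|u*y\|_2^2\le4+2\sqrt q\,\|u\|_\infty^2.\label{eq:flat}
\end{gather}
\end{lem}
\begin{proof}
The first bound follows from $|\widehat{u^\flat}|^2\le4h$. By \eqref{eq:rudin},
$\|u^\sharp\|_2^2\le h!/(4h)^{h-1}\le4^{1-h}$. Since $\|\hat y\|_{L_2}\le1$ and
$\|\hat y\|_\infty\le\sqrt q$, we have
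$\|u^\sharp*y\|_2\le\|\hat u\|_{L_8}\|\hat y\|_{L_{8/3}}\le2q^{1/8}$.

Let $S=\|u\|_2^2$ and expand $P=|\hat u|^4-4S|\hat u|^2$ into characters, using the
$B_4$-property. The constant term is not positive. At $\omega-\omega'$, where
$\omega\ne\omega'$, the coefficient is $-2u(\omega)^3u(\omega')-2u(\omega)u(\omega')^3$. Every
other coefficient is a sum of at most four products of four entries of $u$. The coefficients of
$|\hat y|^2$ have $\ell_1$-norm at most $q$, and its constant term is nonnegative. So
$\E P|\hat y|^2\le4q\|u\|_\infty^4$. For $t=\|u*y\|_2^2$ this yields
$$
t^2\le\E|\hat u|^4|\hat y|^2\le4t+4q\|u\|_\infty^4,
$$
which implies \eqref{eq:flat}.
\end{proof}

\section{Proof of Theorem \ref{thm1}}

We view the values $a(z+\omega_1+\dots+\omega_r)$ as a weighted $r$-uniform hypergraph on
$\Omega$, and split it into a simple part and a quasirandom part. The simple part has a short
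description. If it is large, a small set $X$ can therefore locate columns on which many rows are
aligned. If the quasirandom part is large, it produces biased cliques, much as independent
entries would. Each edge of such a clique appears in $r$ rows, and this costs a factor $r$ in the
dimension.

Throughout this section $p=\log n$. Then $Q\le p$ and $d\ge p^{25}$. We assume that $Q_0$ is
large, and $o(1)$ refers to $Q\to\infty$, uniformly in all other parameters. For a $k\times d$
matrix $A$ and $\varepsilon\in[1/p,1/2)$, we put
$$
B=\sqrt k\,A,\qquad L=\frac{\varepsilon k}{p}.
$$
Our task is to bound $L$ from below.

\subsection{The set $X$}

Let $1\le s\le\sqrt p$ be an integer. A \emph{test of size $s$} is a nonempty family $\T$ of at
most $e^s$ subsets of $\Z_d$, each with at most $s$ elements, whose union has at most $p$
elements. We put $q_s=\max(e^{-s},p^{-4})$ and $C_1=500$.

The next lemma adds up many translates of a local irregularity in a single vector. Translates
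of a bad vector also appear in \cite{FL}, where they serve as independent trials. The passage
from nets to subspaces is standard, cf.~\cite{BDDW}.

\begin{lem}\label{lem:amp}
For every test $\T$ of size $s$ there is a set $X_\T$ of at most $n^{3/4}$ unit vectors with the
following property. If $\varepsilon\in[1/p,1/2)$ and $A$ is any $\varepsilon$-embedding of
$X_\T$, then every unit vector $u\in\C^k$ satisfies
\begin{equation}\label{eq:tail}
\P_{z\in\Z_d}\Bigl(\max_{F\in\T}\sum_{w\in F}|(B^*u)(z+w)|^2>C_1Ls\Bigr)\le q_s.
\end{equation}
\end{lem}
\begin{proof}
Let $b=\lfloor p/(40s)\rfloor$ and $H=\lceil b/q_s\rceil+1\le\min(3be^s,p^5)$. Consider all sets
$$
S=\bigcup_{j\in J}(z+jt+F_j),\qquad z,t\in\Z_d,\quad J\subset[H],\quad|J|\le b,\quad F_j\in\T.
$$
There are at most $d^2(eH/b)^be^{sb}\le d^2e^{5sb}$ of them. The unit sphere of each $\C^S$ has a
$1/4$-net with at most $9^{2sb}\le e^{5sb}$ points. Let $X_\T$ be the union of these nets. Then
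$|X_\T|\le d^2e^{10sb}\le n^{3/4}$. The norm of a Hermitian matrix is at most twice the largest
modulus of its quadratic form on a $1/4$-net. Hence
\begin{equation}\label{eq:rip}
\bigl|\|Ay\|_2^2-\|y\|_2^2\bigr|\le2\varepsilon\|y\|_2^2
\end{equation}
for every $y$ supported in one of the sets $S$.

Suppose that the set $Z$ of those $z$ which occur in \eqref{eq:tail} has density $q>q_s$. Put
$\lambda=\sqrt{C_1\varepsilon s/p}$. For each $z\in Z$ there is a unit vector $y_z$, supported in
$z+F$ for some $F\in\T$, such that $\langle Ay_z,u\rangle$ is real and at least $\lambda$. Let
$v(z)=Ay_z$ for $z\in Z$ and $v(z)=0$ otherwise. For independent uniform $z,t\in\Z_d$, put
\begin{gather*}
J=\{j\in[H]:z+jt\in Z\},\qquad\Pi=\E|J|(|J|-1),\\
V=\sum_{j,j'\in J,\ j\ne j'}\langle v(z+jt),v(z+j't)\rangle.
\end{gather*}
For $j\ne j'$, the points $z+jt$ and $z+j't$ are distributed as two independent uniform points
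of one uniformly chosen coset of $(j-j')\Z_d$. If $Z$ has density $q'$ in this coset, the mean of
$v$ over the coset has norm at least $\lambda q'$. So the pair $(j,j')$ contributes at least
$\lambda^2\E q'^2$ to $\E V$, and it contributes $\E q'^2\ge q^2$ to $\Pi$. Therefore
$$
\E V\ge\lambda^2\Pi,\qquad\Pi\ge H(H-1)q^2,\qquad\E|J|=qH\le\Pi/b.
$$

Let $R$ be the union of $\T$. An equation $jt=w$ has at most $j$ solutions $t\in\Z_d$. So the
sets $z+jt+R$, $j\in[H]$, are disjoint except with probability $H^2p^2/d\le p^{-13}$. If they are
disjoint, \eqref{eq:rip} shows that the pairs inside any $J'\subset J$ with $|J'|\le b$ contribute
at most $4\varepsilon|J'|$ to $V$. We take $J'=J$ if $|J|\le b$, and average over all $J'$ of
size $b$ otherwise. This gives
$$
V\le4\varepsilon\Bigl(|J|+\frac{|J|(|J|-1)}{b-1}\Bigr).
$$
In the exceptional case we use $V\le2H(H-1)\le2p^8\Pi$. Altogether
$\lambda^2\le8\varepsilon/(b-1)+2p^{-5}\le400\,\varepsilon s/p$, a contradiction.
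\end{proof}

We now fix
$$
N=\lfloor\exp\sqrt{\log Q}\rfloor,\qquad\delta=1/\lceil N^{1/10}\rceil,\qquad
\ell=\lfloor\tfrac1{10}\log N\rfloor,\qquad s_r=\lceil N^{r-1/2}\rceil.
$$
Note that $N^\Lambda=Q^{o(1)}$, and that $\ell$ grows faster than every power of $\Lambda$.

Let $1\le r\le\Lambda$. By \eqref{eq:count}, there are at most $\exp(N^{r-3/4})$ $\delta$-simple
signs on $[N]^r$. For any $\ell$ such signs $\sigma_1,\dots,\sigma_\ell$ and any
$e\in\{-1,1\}^\ell$, cut the set $\{t:\sigma_j(t)=e_j\text{ for all }j\}$ in lexicographic order
into pieces of size $s_r$, the last piece possibly smaller. Let $\mathcal E_r$ be the family of
all pieces obtained in this way. Then $|\mathcal E_r|\le\exp(\ell N^{r-3/4})2^\ell N\le e^{s_r}$.

We use three kinds of tests.
\begin{itemize}
\item[(a)] The single set $\{0\}$, with every size $s\le\sqrt p$.
\item[(b)] For $1\le r\le m\le N$ and $g\in\Gamma^m$, the single set
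$\{g_U:U\subset[m],\,|U|=r-1\}$, where $g_U=\sum_{i\in U}g_i$, with every size $s$ between
$\binom m{r-1}$ and $\sqrt p$.
\item[(c)] For $1\le r\le\Lambda$ and $g\in\Gamma^{r\times N}$, the images of the members of
$\mathcal E_r$ under $t\mapsto g_t=\sum_\alpha g_{\alpha,t_\alpha}$, with size $s_r$.
\end{itemize}
The logarithm of the number of these tests is at most $C\log p+N^2\log|\Gamma|=o(p)$. Let $X$
consist of the standard basis and all the corresponding sets $X_\T$. Then $|X|\le n$.

\subsection{The circulant part of an embedding}

In this subsection, $B$ is an arbitrary matrix with rows indexed by $\Omega\subset\Gamma$,
$|\Omega|=k$. We assume that
\begin{equation}\label{eq:ass}
\begin{gathered}
L\le\Lambda,\qquad\text{\eqref{eq:tail} holds for all tests (a), (b), (c) and all unit $u$,}\\
\text{and all columns of $B$ have squared norm in $[k/2,3k/2]$.}
\end{gathered}
\end{equation}
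We treat $B(\omega,z)$ as a random variable on $\Omega\times\Z_d$ and define
$$
\beta(w)=\frac1k\sum_{\omega\in\Omega}B(\omega,w-\omega),\qquad\gamma=\|\beta\|_{L_2},\qquad
K=\|B\|_{L_4}.
$$
Thus $M_{\beta,\Omega}$ is the orthogonal projection of $B$ onto the matrices of the form
$M_{a,\Omega}$, and $\gamma\le\|B\|_{L_2}\le K$.

\begin{lem}\label{lem:entries}
Under \eqref{eq:ass}, we have $L\ge c$, $k\ge cp$, $K^2\le CL$ and
$\E|B|\ge c/\sqrt{L\log\Lambda}$.
\end{lem}
\begin{proof}
Let $Z=|B|^2/(C_1L)$. Then $Z\le p^2$, because $k\le Lp^2$. The tests (a), with coordinate
vectors $u$, give $\P(Z>s)\le e^{-s}+p^{-4}$ for all integers $s\ge1$. (For $s>\sqrt p$, use
the size $\lfloor\sqrt p\rfloor$.) It follows that $\E Z^2\le C$ and
$\E Z\one_{\{Z>s\}}\le C(e^{-s/2}+p^{-2})$. The first bound gives $1/2\le K^2\le CL$, and hence
$k=Lp/\varepsilon\ge cp$. By the second, the entries with $|B|^2\le CL\log\Lambda$ contribute at
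least $1/4$ to $\E|B|^2$. This gives the bound on $\E|B|$.
\end{proof}

The following lemma is the core of the proof. It says that an embedding of $X$ with few rows is
almost orthogonal to all matrices $M_{a,\Omega}$.

\begin{lem}\label{lem:main}
Under \eqref{eq:ass}, if $\gamma>0$, then $L\ge c\,\gamma^2\Lambda/\log(2K/\gamma)$.
\end{lem}
\begin{proof}
Replacing $B$ by its real or its imaginary part, we may assume that $B$ is real. This lowers
$\gamma$ by a factor of at most $\sqrt2$. It preserves \eqref{eq:tail} for real $u$, and the
bounds $\E B^2\le3/2$ and $\|B\|_{L_4}\le K$. Put
$$
\rho=\frac{2K}\gamma\ge2,\qquad r=\Bigl\lfloor\frac{\Lambda}{64\log\rho}\Bigr\rfloor,\qquad
M=\frac{20K^2}{\gamma}.
$$
If $r\gamma^2<10^4$, the claim follows from $L\ge c$. So let $r\gamma^2\ge10^4$. Then
$1\le r\le\Lambda$, $\gamma^{-2}\le\Lambda$ and $M\le\Lambda^2$. It suffices to show that
$L\ge cr\gamma^2$.

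\medskip
\emph{Step 1: the decomposition.}
For uniform $(z,\omega)\in\Z_d\times\Omega^r$, let $w=z+\omega_1+\dots+\omega_r$ and
$$
\varphi_z(\omega)=\frac1r\sum_{\alpha=1}^rB(\omega_\alpha,w-\omega_\alpha).
$$
Given $w$, the summands are independent with mean $\beta(w)$. Writing $\beta$ for $\beta(w)$, we get
$$
\|\varphi-\beta\|_{L_2}\le\sqrt{3/(2r)}\le\gamma/20.
$$
Also $\|\varphi\|_{L_4}\le K$, so $\|\varphi-[\varphi]_M\|_{L_2}\le K^2/M=\gamma/20$. We apply
Lemma \ref{lem:reg} to $[\varphi_z]_M/M$ for each $z$. This gives
$[\varphi_z]_M=M\psi_z+\xi_z$, where $\psi_z$ is $\delta$-simple on $\Omega^r$ and
\begin{equation}\label{eq:xi}
|\xi|\le2M,\qquad\|\xi_z\|_\square\le M\delta,\qquad\|\xi\|_{L_2}\le1.1\gamma.
\end{equation}

\medskip
\emph{Step 2: the simple part is negligible.}
Fix $\theta\in[-1,1]$ and let $\sigma_z$ be the sign defined by $\psi_z$ and $\theta$. Choose
$z\in\Z_d$, $g\in\Omega^{r\times N}$ and $g'\in\Omega^\ell$ independently and uniformly. For
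$t\in[N]^r$, write $g[t]=(g_{1,t_1},\dots,g_{r,t_r})$, and put
$$
V=\frac1{\ell N^r}\sum_{t\in[N]^r}\sum_{j=1}^\ell\sigma_{z+g'_j}(g[t])\,B(g'_j,z+g_t).
$$
Then $\|V\|_{L_2}\le2$. In each term, take $z+g'_j$ as the new base point and average over
$g'_j$. This shows that $\E V=\E\,\sigma_z(\omega)\beta(w)$.

Except with probability $(\ell^2+N^{2r})/k$, the $g'_j$ are distinct and the $g_t$ are distinct.
Fix such $g$ and $g'$. We apply \eqref{eq:tail} to the test (c) and to the $2^\ell$ unit vectors
$u_e=\ell^{-1/2}\sum_je_j\one_{\{g'_j\}}$, $e\in\{-1,1\}^\ell$. This excludes a set of $z$ of
density at most $2^\ell q_{s_r}$.

For any other $z$, partition $[N]^r$ according to the vector $e=(\sigma_{z+g'_j}(g[t]))_j$, and
cut the classes into members of $\mathcal E_r$. There are at most
$N^r/s_r+2^\ell\le2N^r/s_r$ pieces. A piece $F$ with sign vector $e$ contributes
$\sqrt\ell\sum_{t\in F}(B^*u_e)(z+g_t)$ to the double sum. By the Cauchy-Schwarz inequality, this
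has modulus at most $s_r\sqrt{C_1L\ell}$. Hence $|V|\le2\sqrt{C_1L/\ell}$.

The excluded events have total probability at most $1/N$. After averaging over $\theta$, we obtain
$$
M|\E\psi\beta|\le CM\bigl(\sqrt{\Lambda/\ell}+N^{-1/2}\bigr)=o(\gamma^2).
$$
Since $\E[\varphi]_M\beta\ge0.9\gamma^2$, it follows that
\begin{equation}\label{eq:corr}
\E\xi\varphi\ge\E[\varphi]_M\beta-M\E\psi\beta-\|\xi\|_{L_2}\|\varphi-\beta\|_{L_2}\ge\gamma^2/2.
\end{equation}

\medskip
\emph{Step 3: two Riesz products.}
Put $\tau=1/(4M)$, so that $\tau\gamma=1/(20\rho^2)$, and let
$$
m=\Bigl\lceil\frac{2r}{\tau^2\gamma^2}\Bigr\rceil=\lceil800\rho^4r\rceil,\qquad
\nu=\binom mr,\qquad\nu'=\binom m{r-1}.
$$
We have $m\le\nu\le(em/r)^r\le\rho^{16r}\le(\log Q)^{1/4}$. In particular $2^\nu=N^{o(1)}$.
Moreover,
\begin{equation}\label{eq:nu}
m\nu'\le2r\nu,\qquad1\le\nu'\le\tau^2\gamma^2\nu.
\end{equation}
Now choose $z\in\Z_d$ and $g\in\Omega^m$ independently and uniformly. Below, $T$ runs over the
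$r$-subsets of $[m]$ and $U$ over the $(r-1)$-subsets. Let $\xi_T=\xi_z(g|_T)$, with the
coordinates listed in increasing order, and put
$$
W_\pm=\prod_T(1\pm\tau\xi_T),\qquad Y=\sum_U\sum_{i=1}^mB(g_i,z+g_U).
$$
Then $0<W_\pm\le2^\nu$. The terms of $Y$ with $i\notin U$ add up to $r\sum_T\varphi_z(g|_T)$.

Let $T_0\subset[m]$ with $|T_0|\le r$, and let $\Phi$ be a real function of $z$ and $g|_{T_0}$ with
$\|\Phi\|_{L_2}\le3$. We claim that
\begin{equation}\label{eq:counting}
\Bigl|\E\,\Phi\prod_{T\ne T_0}(1\pm\tau\xi_T)-\E\Phi\Bigr|\le2^\nu(2^r+9)\sqrt\delta\le N^{-1/30}.
\end{equation}
Expand the product and consider a term which contains some factor $\tau\xi_T$. Replacing $\Phi$ by
$[\Phi]_{\delta^{-1/2}}$ changes its mean by at most $9\sqrt\delta$. Now fix $z$ and all $g_i$
with $i\notin T$. Each of the other factors, including the truncated $\Phi$, is independent of at
least one coordinate in $T$. By \eqref{eq:cut} and \eqref{eq:xi}, the mean has modulus at most
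$2^r\sqrt\delta$. This proves \eqref{eq:counting}.

We apply \eqref{eq:counting} to $\Phi=1$ with $T_0=\emptyset$, to each term of $Y$ with
$T_0=U\cup\{i\}$, and to each term of $\log W_\pm$. Whenever $|T_0|=r$, the factor
$1\pm\tau\xi_{T_0}$ is included in $\Phi$. There are only $N^{o(1)}$ terms, so
$\E W_\pm=1+o(1)$ and
\begin{align}
\E W_\pm Y&=\E Y\pm\tau r\nu\,\E\xi\varphi+o(1),\label{eq:drift}\\
\E W_\pm\log W_\pm&=\nu\,\E(1\pm\tau\xi)\log(1\pm\tau\xi)+o(1)\le2\tau^2\gamma^2\nu+o(1).
\label{eq:ent}
\end{align}
In the last step we used $(1+x)\log(1+x)\le x+x^2$ and $|\tau\E\xi|\le\delta$.

\medskip
\emph{Step 4: comparison with the tests (b).}
Put $Z=Y^2/(C_1Lm\nu')$ and $s^*=\lfloor\log N\rfloor$. Except with probability
$(m^2+\nu'^2)/k\le1/N$, the $g_i$ are distinct and the $g_U$ are distinct. In that case
$u=m^{-1/2}\sum_i\one_{\{g_i\}}$ is a unit vector and $Y=\sqrt m\sum_U(B^*u)(z+g_U)$. So the
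Cauchy-Schwarz inequality and the tests (b) give
$$
\P(Z>s)\le2e^{-s}\qquad\text{for all integers }s\text{ with }\nu'\le s\le s^*.
$$
Thus $Z'=\min(Z,s^*)$ satisfies $\E\exp((Z'-\nu')/2)\le C$. We use Young's inequality
$wv\le w\log w+e^v$ with $w=W_\pm$ and $v=(Z'-\nu')/2$. Together with \eqref{eq:nu} and
\eqref{eq:ent}, it yields $\E W_\pm Z'\le C\tau^2\gamma^2\nu$. Furthermore,
$$
\E W_\pm|Y|\one_{\{Z>s^*\}}\le2^\nu\cdot2m\nu'\cdot(2e^{-s^*})^{1/2}=o(1).
$$
By the Cauchy-Schwarz inequality and \eqref{eq:nu}, we conclude that
$$
\E W_\pm|Y|\le C\sqrt{Lm\nu'\cdot\tau^2\gamma^2\nu}+o(1)\le C\tau\gamma\nu\sqrt{Lr}+o(1).
$$
On the other hand, \eqref{eq:corr} and \eqref{eq:drift} give
$\E W_+Y-\E W_-Y\ge\tau r\nu\gamma^2-o(1)$. Since $\tau\gamma\nu\ge1$ and $r\gamma\ge1$, the error
terms may be absorbed. Hence $r\gamma\le C\sqrt{Lr}$, that is, $L\ge cr\gamma^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
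Let $A=D'M_{a,\Omega}D$ be an $\varepsilon$-embedding of $X$. If $L>\Lambda$, both bounds hold.
Otherwise $B$ satisfies \eqref{eq:ass} by Lemma \ref{lem:amp}. These conditions are unchanged if
rows or columns are multiplied by numbers of modulus one. So we may assume that $D$ and $D'$ are
nonnegative.

For each $w$, the entries $B(\omega,w-\omega)$ are then nonnegative multiples of $a(w)$. By Lemma
\ref{lem:entries},
$$
\gamma\ge\E|\beta|=\E|B|\ge c/\sqrt{L\log\Lambda}\qquad\text{and}\qquad2K/\gamma\le\Lambda^2.
$$
Lemma \ref{lem:main} gives $L^2\ge c\Lambda/\log^2\Lambda$, which is \eqref{eq:low1}.

If the diagonal entries have modulus one, our reduction leads to $B=\sqrt kM_{a,\Omega}$. Then
$\gamma^2=\E|B|^2\ge1/2$ and $2K(a)=2K/\gamma\le C\sqrt L\le\Lambda$. Now Lemma \ref{lem:main}
gives \eqref{eq:low2}.
\end{proof}

\begin{rem}
For real matrices, a set $X\subset\R^d$ suffices. One takes the nets of Lemma \ref{lem:amp} in
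$\R^S$. This still implies \eqref{eq:rip}, as a real symmetric matrix has the same norm on $\R^S$
and on $\C^S$.
\end{rem}

\section{Proof of Theorem \ref{thm2}}

By the choice of $C$, the number $k$ is large. Put
$$
h=\lceil3\log\log k\rceil+1,\qquad\Delta=k^{2h}.
$$
Then $2^{1-h}\le\log^{-2}k$ and $d>h\Delta$. Let $\Omega\subset[\Delta]$ be a $B_h$-set of size
$k$. It remains a $B_h$-set modulo $d$. For $u\in\R^\Omega$ and real $a,y$, we have
$$
\langle M_{a,\Omega}y,u\rangle=\langle a,u*y\rangle.
$$

\subsection{The generator}

We start with a Gaussian vector and correct it on those rare blocks where it correlates with
one of the vectors $u^\sharp*y$.

Partition $\Z_d$ into arcs $I$ with $\Delta\le|I|\le2\Delta$, and put $I'=I-\Omega$. Then
$|I'|\le3\Delta$, and $I'$ lies in the union of $I$ and the preceding arc. For $m\ge1$, let
$\U(m)$ be the set of all $u\in(k^{-1}\Z)^\Omega$ with $\|u\|_2\le1$ and at most $m$ nonzero
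coordinates. It has at most $k^{3m}$ elements.

Let $\K_I$ be the set of all $b\in\R^I\subset\R^d$ such that
\begin{equation}\label{eq:K}
|\langle b,u^\sharp*y\rangle|\le11\sqrt q
\end{equation}
for all integers $q\ge\log^4k$, all $u\in\U(\sqrt q)$ and all $y\in\Y_q$ supported in $I'$. This
set is closed, convex and symmetric. Let $g$ be a standard Gaussian vector in $\R^d$, with
restrictions $g_I$. We define $a_I$ as the point of $\K_I$ nearest to $g_I$, and put $a=\sum_Ia_I$.

The maps $g_I\mapsto a_I$ and $g\mapsto a$ are odd and $1$-Lipschitz. By \eqref{eq:gauss}, for
$w\in\R^d$ and $q\ge1$,
\begin{equation}\label{eq:subg}
\|\langle a_I,w\rangle\|_{L_q}\le C\sqrt q\,\|w\|_2,\qquad
\|\langle a,w\rangle\|_{L_q}\le C\sqrt q\,\|w\|_2.
\end{equation}

\begin{lem}\label{lem:close}
For all $w\in\R^d$ we have $\E\langle a-g,w\rangle^2\le\|w\|_2^2/k$. Moreover, $K(a)\le K_0$
with probability at least $5/6$.
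\end{lem}
\begin{proof}
Fix $q$ and $u$ as in \eqref{eq:K}, and let $G=\sup_y|\langle g_I,u^\sharp*y\rangle|$. Since
$\|y\|_1\le\sqrt q$, the variable $G/\sqrt q$ is at most the largest modulus of $|I'|$ centred
Gaussian variables with variances at most $\|u^\sharp\|_2^2$. By \eqref{eq:sharp},
$$
\E G\le\sqrt q\,\log^{-2}k\,\sqrt{2\log(6\Delta)}\le\sqrt q,
$$
and $G$ is $2q^{1/8}$-Lipschitz. So $\P(G>11\sqrt q)\le\exp(-12q^{3/4})$. As
$|\U(\sqrt q)|\le\exp(3q^{3/4})$, summation over $u$ and $q$ gives
$\P(g_I\notin\K_I)\le\exp(-\log^3k)$. Since $\|a_I-g_I\|_2\le\|g_I\|_2$, it follows that
$$
\E\|a_I-g_I\|_2^2\le C\Delta\exp(-\tfrac12\log^3k)\le1/k.
$$
The vectors $a_I-g_I$ are independent and centred, which proves the first claim. The second
follows from Markov's inequality, because $\E\|a\|_4^4\le Cd$, $\E\|a-g\|_2^2\le d/k$ and
$\P(\|g\|_2^2<d/2)\le8/d$.
\end{proof}

\begin{lem}\label{lem:linear}
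For all $u\in\U(k)$, all unit vectors $x\in\R^d$ and all even $q\ge2$,
$$
\|\langle M_{a,\Omega}D_\varkappa x,u\rangle\|_{L_q}\le C\sqrt{qh}.
$$
\end{lem}
\begin{proof}
The variable in question is $\sum_I\zeta_I$, where
$\zeta_I=\langle a_I,u*D_\varkappa x_{I'}\rangle$ and $x_{I'}=x\one_{I'}$. We first show that
\begin{equation}\label{eq:block}
\|\zeta_I\|_{L_q}\le C\sqrt{qh}\,\|x_{I'}\|_2\qquad\text{for all even }q.
\end{equation}
By homogeneity, we may assume here that $x=x_{I'}$ is a unit vector. For every $f\in\R^d$ we have
$\E\|f*D_\varkappa x\|_2^2=\|f\|_2^2$. So \eqref{eq:subg} and Lemma \ref{lem:rad} give
\begin{equation}\label{eq:f}
\|\langle a_I,f*D_\varkappa x\rangle\|_{L_q}\le C\sqrt q\Bigl(\|f\|_2+\sup_{y\in\Y_q}\|f*y\|_2\Bigr).
\end{equation}
Write $u=v+w$, where $v$ collects the coordinates of modulus greater than $q^{-1/4}$. Then
$v\in\U(\sqrt q)$. By Lemma \ref{lem:conv}, the right side of \eqref{eq:f} is at most $C\sqrt{qh}$
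for $f=w$ and for $f=v^\flat$. If $q<\log^4k$, the same holds for $f=v^\sharp$, since
$\|v^\sharp*y\|_2\le\|v^\sharp\|_2\|y\|_1\le1$.

If $q\ge\log^4k$, we fix $a_I$ and consider the seminorm
$\tn y=|\langle a_I,v^\sharp*(y\one_{I'})\rangle|$. By \eqref{eq:K}, it is at most $11\sqrt q$ on
$\Y_q$. In particular, all coefficients of this linear form have modulus at most $11\sqrt q$, so
$\E_\varkappa\tn{D_\varkappa x}\le11\sqrt q$. Lemma \ref{lem:rad} bounds the contribution of
$v^\sharp$ by $C\sqrt q$. This proves \eqref{eq:block}.

Colour the arcs with three colours so that neighbours have different colours. Within one colour
the sets $I'$ are disjoint, so the $\zeta_I$ are independent and symmetric. By \eqref{eq:block},
their even moments are dominated by those of centred Gaussian variables with variances
$Ch\|x_{I'}\|_2^2$. Expanding the $q$-th power, we see that their sum has $L_q$-norm at most
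$C\sqrt{qh}$. It remains to add the three colours.
\end{proof}

\subsection{Concentration of the norm}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $x\in\R^d$ be a unit vector, let $v=M_{a,\Omega}D_\varkappa x$ and let $1\le t\le k$. We
show that
\begin{equation}\label{eq:goal}
\P\bigl(\bigl|\|v\|_2^2-k\bigr|>C(\sqrt{kt}+th)\bigr)\le4e^{-t}.
\end{equation}
Put $\theta=k^{1/4}$ and split $\|v\|_2^2=F+R$, where
$$
R=\sum_{\omega\in\Omega}(|v_\omega|-\theta)_+^2,\qquad F=\sum_{\omega\in\Omega}\Phi(v_\omega),
\qquad\Phi(s)=s^2-(|s|-\theta)_+^2.
$$
Here $\Phi$ is Huber's function. It satisfies $\Phi'(s)=2[s]_\theta$ and $\Phi'^2\le4\Phi$.

We first estimate $R$. Let $m=\lceil t/\log k\rceil$, and let $q$ be the least even integer with
$q\ge m\log k$. By Lemma \ref{lem:linear}, the variable $Z=\max_{u\in\U(m)}|\langle v,u\rangle|$
satisfies $\|Z\|_{L_q}\le Ck^{3m/q}\sqrt{qh}\le C\sqrt{qh}$. So $Z^2\le Cqh$ with probability at
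least $1-e^{-t}$. Rounding the coordinates of an $m$-sparse unit vector towards zero gives an
element of $\U(m)$ within distance $1/2$. Hence the $m$ largest coordinates of $v$ have
Euclidean norm at most $2Z$. On the above event, the square of the $m$-th largest is therefore at
most $Cqh/m\le Ch\log k<\theta^2$. Only these $m$ coordinates can contribute to $R$, and
\begin{equation}\label{eq:R}
R\le4Z^2\le C(t+\log k)h\le C(th+\sqrt k).
\end{equation}

To estimate $F$, consider the seminorm
$$
\tn y=\sup\{\|u*y\|_2:u\in\R^\Omega,\ \|u\|_2\le1,\ \|u\|_\infty\le k^{-1/4}\}.
$$
By \eqref{eq:flat}, it is at most $\sqrt6$ on $\Y_k$. By H\"older's inequality and
\eqref{eq:rudin}, $\tn y\le2^{1/4}\|\hat y\|_{L_4}$. (A similar use of fourth moments appears in
\cite{AL}.) So Khintchine's inequality gives $\E\tn{D_\varkappa x}\le C$. By Lemma \ref{lem:rad}
with $q=k$, the vector $y=D_\varkappa x$ satisfies $\tn y\le C$ with probability at least
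$1-e^{-k}$. We fix such a $\varkappa$.

The gradient of $S=\sqrt{F+k}$ with respect to $a$ equals $u*y$, where
$u_\omega=\Phi'(v_\omega)/(2S)$. This $u$ satisfies $\|u\|_2\le1$ and
$\|u\|_\infty\le k^{-1/4}$. So $S$ is a $C$-Lipschitz function of $a$, and hence of $g$.

Each $v_\omega$ is the inner product of $a$ with a unit vector. Lemma \ref{lem:close} gives
$\E v_\omega^2=1+O(k^{-1/2})$, and \eqref{eq:subg} gives $\E R\le Ck\theta^{-4}=C$. Therefore
$\E S^2=2k+O(\sqrt k)$. Since $S$ has bounded variance, $\E S=\sqrt{2k}+O(1)$. By
\eqref{eq:gauss}, with probability at least $1-2e^{-t}$ we have $|S-\sqrt{2k}|\le C\sqrt t$, and
then $|F-k|\le C\sqrt{kt}$. Together with \eqref{eq:R}, this proves \eqref{eq:goal}.

Finally, take $t=\log(48n)$. If $k\le t^3$, then $h\le C\log\log\log n$. If $k>t^3$, then
$th\le\sqrt k$. In both cases, the assumption on $k$ makes the deviation in \eqref{eq:goal} at
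most $\varepsilon k$. Our matrix is real, so it suffices to apply \eqref{eq:goal} to the
normalised real and imaginary parts of the points of $X$. The total failure probability is at
most $8ne^{-t}=1/6$. Lemma \ref{lem:close} completes the proof.
\end{proof}

\begin{rem}
For $\Gamma=\Z_d$, an unbounded loss in Theorem \ref{thm1} does require $Q=\log n/\log d$ to be
unbounded. Let $n,d,\varepsilon$ be as there, and choose $k=\lceil CQ\varepsilon^{-2}\log n\rceil$
rows independently and uniformly. They are distinct with high probability. For signs
satisfying \cite[Lemma 3.1]{V}, the matrix $Y^*Y$ from \cite[Section 3]{V} is a sum of independent
rank-one projections, and its mean has norm $\mu\le Ck\log n/d\le d^{-1/2}/e$. The matrix
Chernoff bound $\P(\|Y^*Y\|\ge t)\le d(e\mu/t)^t$ of \cite{Tr} gives $\|Y\|^2\le2Q+4$ for all $n$
points, with probability at least $1-1/d$. With this in place of $\|Y\|^2\le C\log n$, the proof in
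\cite{V} shows that these $k$ rows suffice.
\end{rem}

\begin{rem}
Two gaps remain. We do not know whether generators of large kurtosis can gain the factor
$\log\Lambda$ allowed by \eqref{eq:low2}. Nor do we know whether diagonal matrices with entries
of different moduli can reduce $\Lambda$ to a smaller power, as \eqref{eq:low1} would permit.
\end{rem}

\end{document}
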